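\documentclass[aip,cha,preprint,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title{0.717 by hand: a short proof of the bound on the critical connectivity of Kuramoto networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Does it take a computer to show that dense networks of identical Kuramoto oscillators have no stable
state but synchrony? O'Keeffe proved that on a graph with $n$ vertices and minimum degree $\delta$, every
local minimum of the energy is synchronized once $(\delta+1)/n\ge0.717$. His proof uses 310
semidefinite certificates and 6486 box checks, and the later proofs of the sharp threshold are also
computer-assisted. We prove the $0.717$ theorem by hand. Seven explicit nonnegative trigonometric
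polynomials, averaged over pairs of oscillators, force the phases of a stable state onto the corners of a
square. A cubic calculation of Lepsveridze and Zhang then finishes the proof.
\end{abstract}

\maketitle

\begin{quotation}
\noindent\textbf{If each of many identical oscillators is coupled to at least $71.7\%$ of the others, sync
is the only local minimum of their energy. The difficult competitors have their phases gathered near the
four corners of a square. We show that such a state faces two incompatible demands. Unless it sits
exactly on the square, it can be stable only if its mass is lopsided. Yet the torques on its oscillators
balance, and this keeps a stable state from being that lopsided. Both demands come from one elementary
inequality, and every number in the argument is printed here.}
\end{quotation}

%==========================================================================================
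\section{Introduction}\label{sec:intro}

Identical oscillators that attract one another can still get stuck out of step, but not if the network
joining them is dense enough. We ask how much work it takes to prove this at a given density.

Let $G$ be a simple graph with adjacency matrix $A$. The homogeneous Kuramoto model on $G$,
\begin{equation}
\dot\theta_j=\sum_{k=1}^nA_{jk}\sin(\theta_k-\theta_j),\qquad j=1,\dots,n,
\end{equation}
runs downhill in the energy
\begin{equation}
V(\theta)=\sum_{j<k}A_{jk}\bigl[1-\cos(\theta_j-\theta_k)\bigr].\label{eq:V}
\end{equation}
We call a local minimum of $V$ a \emph{stable state}. If $G$ has minimum degree $\delta$, its
\emph{connectivity} is $\delta/(n-1)$. The critical connectivity $\mu_c$ is the infimum of the
connectivities beyond which every stable state is synchronized.

Taylor~\cite{Taylor} proved $\mu_c\le0.9395$. After improvements in Refs.~\onlinecite{LXB,LS}, Kassabov,
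Strogatz and Townsend~\cite{KST} reached $3/4$. There linear stability meets an obstacle, because four
equal clusters at right angles can pass every second-order test. Lepsveridze and Zhang~\cite{LZ} showed
that nevertheless $\mu_c<3/4$, without an explicit gap. O'Keeffe~\cite{OK717} then proved the following.

\begin{theorem}[Main result]\label{thm:main}
If a simple graph has $n$ vertices and minimum degree $\delta$ with $(\delta+1)/n\ge717/1000$, then all
local minima of its energy~\eqref{eq:V} are synchronized. Since $(\delta+1)/n\ge\delta/(n-1)$, it follows
that $\mu_c\le717/1000$.
\end{theorem}

His proof combines 310 semidefinite certificates in 238 variables, a cover by 6486 boxes, and a long
perturbation estimate. Huang~\cite{Huang} and O'Keeffe~\cite{OKsharp} have since shown that $\mu_c$ equals
the lower bound $0.6929077\ldots$ of Ref.~\onlinecite{OKlower}. Both proofs rely on machine-checked
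certificates. (Huang also lists bounds of $0.702$ and $0.699$ reported by Besevic, whose work we have not
seen.)

Here we prove Theorem~\ref{thm:main} with no computer and no appeal to these results. We do not reach
the sharp constant.

The strategy owes much to those papers. Sorting states by their fourth order parameter comes from
Ref.~\onlinecite{OK717}, and our trial perturbations are smooth relatives of the shear used there. The
cancellation of first-order terms by the equilibrium equations, and the final cubic step, come from
Ref.~\onlinecite{LZ}. Our basic inequality is a form of the pair-kernel inequality of
Refs.~\onlinecite{Huang,OKsharp}.

What is new is the choice of kernels. A \emph{square state} is one whose phases differ by multiples of
$\pi/2$. In a suitable frame, the function $u=\sin2\theta$ vanishes on it. We rewrite the stability tests
as exact quadratic forms in $u$. The resulting inequality can be divided by the mean of $u^2$, so it
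loses nothing as a state approaches a square. This removes the Taylor expansions, the separate treatment
of stray oscillators, and the hundreds of thin bands. What is left to check is a few polynomials in one
variable, of degree at most six.

%==========================================================================================
\section{From networks to kernels}\label{sec:kernels}

This section removes the graph from the problem. Throughout, $\mu=0.717$, the graph satisfies
$(\delta+1)/n\ge\mu$, and $\theta$ is \emph{linearly stable}: an equilibrium at which the Hessian of $V$ is
positive semidefinite. Every stable state is linearly stable. All decimals are exact, and in inequalities
they have been rounded in the safe direction.

\paragraph*{The basic inequality.}
Put $A_{jj}=1$, which does not change the dynamics. Then $d_j=n^{-1}\sum_kA_{jk}\ge\mu$. Any two closed
neighborhoods meet, so $G$ is connected. For a pair $(j,k)$ write
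\[
c=\cos(\theta_j-\theta_k),\qquad s=\sin(\theta_j-\theta_k).
\]
Angle brackets denote the average over oscillators, or over ordered pairs. Equilibrium and the Hessian
condition say that
\begin{equation}
\av{A\,s\,(g_j-g_k)}=0,\qquad \av{A\,c\,|f_j-f_k|^2}\ge0\label{eq:stab}
\end{equation}
for all real $g$ and complex $f$.

A \emph{kernel} is a real symmetric function $R$ of the pair. Call it \emph{admissible} if
$\av{AR}\ge\av{d_jR_{jj}}$. Nonnegative combinations of admissible kernels are admissible, and so are
\begin{itemize}
\item $\lambda_j+\lambda_k+s\,(g_j-g_k)$, for any real $\lambda$ and $g$;
\item $c\,|f_j-f_k|^2$, for any complex $f$;
\item any nonnegative kernel that vanishes when $j=k$.
\end{itemize}
We write $R\equiv R'$ if $R-R'$ is of the first kind. If one of the two is admissible, so is the other.

\begin{lemma}\label{lem:basic}
If $R$ is admissible and nonnegative, then $\av{R}\ge\mu\av{R_{jj}}$.
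\end{lemma}
\begin{proof}
$\av R\ge\av{AR}\ge\av{d_jR_{jj}}\ge\mu\av{R_{jj}}$.
\end{proof}

\paragraph*{Distance from the square states.}
Let $z_j=e^{i\theta_j}$, $\rho_m=\av{z^m}$ and $r=|\rho_1|$. Rotate the state so that $\rho_4\ge0$, and set
\[
u_j=\sin2\theta_j,\qquad U=\av{u^2}=\tfrac12(1-\rho_4)\in[0,\tfrac12].
\]
Then $U=0$ exactly on the square states. With $p=\sin^2(\theta_j+\theta_k)$, define
\[
P=\tfrac14(u_j+u_k)^2=p\,c^2,\qquad Q=\tfrac14(u_j-u_k)^2=(1-p)\,s^2 .
\]
We read $Q/(1+c)$ as $(1-p)(1-c)$. Finally, for a direction $\phi$ to be chosen later, put
\[
x=\tfrac12\bigl[\cos(\theta_j-\phi)+\cos(\theta_k-\phi)\bigr],\qquad\text{so that}\quad 2x^2\le1+c .
\]

\paragraph*{A family of kernels.}
Six of our seven kernels have the form
\begin{equation}
R=T(c)+P\,N_1(c)+Q\,N_2(c)+Z,\label{eq:R}
\end{equation}
where
\begin{align*}
T&=\Lambda+w\,c(1-c)+\gamma\,c(1-c^2),\\
Z&=(1+c)(b_1c-b_0)\,x+b_2\,(4x^2-1-c),\\
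N_1&=l-(1-c)\bigl[H+a_3+a_5(2c+1)-e_3c-e_5c(2c+1)^2\bigr],
\end{align*}
and $N_2$ is a polynomial that dominates, on $(-1,1]$, the function
\[
N_0=l+\frac{Hc}{1+c}+c\bigl[H+a_3+a_5(2c-1)+2h-2\gamma+(1+c)\bigl(e_3+e_5(2c-1)^2\bigr)\bigr].
\]

\begin{lemma}\label{lem:family}
Suppose that $N_2\ge N_0$, that $e_3,e_5,h,b_2\ge0$, and that (with $0/0=0$)
\begin{equation}
H+w\ \ge\ \frac{a_3^2}{4e_3}+\frac{a_5^2}{4e_5}+\frac{b_1^2}{8h}+b_2 .\label{eq:budget}
\end{equation}
Then the kernel~\eqref{eq:R} is admissible for every $\phi$.
\end{lemma}

\begin{proof}
Write $K[f]=\frac12c|f_j-f_k|^2$. The basic test is $K[z]=c(1-c)$, and we use four variations on it.

The difference quotients of $z^{-3}$ and $z^5$ between $z_j$ and $z_k$ are
$-(1+2c)e^{-2i(\theta_j+\theta_k)}$ and $(4c^2+2c-1)e^{2i(\theta_j+\theta_k)}$. So for real $a$ the next
two kernels are affine in $\cos2(\theta_j+\theta_k)=1-2p$. Evaluating them at $p=0$ and $p=1$ gives
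\begin{align*}
K\bigl[z+\tfrac a4(z-z^{-3})\bigr]&=c(1-c)+a\bigl[cQ-(1-c)P\bigr]+\tfrac{a^2}4c\bigl[(1-c)P+(1+c)Q\bigr],\\
K\bigl[z+\tfrac a4(z^5-z)\bigr]&=c(1-c)+a\bigl[c(2c-1)Q-(1-c)(2c+1)P\bigr]\\
&\quad+\tfrac{a^2}4c\bigl[(1-c)(2c+1)^2P+(1+c)(2c-1)^2Q\bigr].
\end{align*}
With $\chi=\cos(\theta_j+\theta_k-2\phi)$, the other two are
\begin{align*}
K\bigl[z-ae^{-i\phi}z^2\bigr]&=c(1-c)-4a\,c(1-c)\,x+2a^2cs^2,\\
K\bigl[\sqrt2\cos(\theta-\phi)\bigr]&=c(1-c)-c(1-c)\,\chi .
\end{align*}
Take $a=4e_3/a_3$, $4e_5/a_5$ and $2h/b_1$ in the first three. Add the four kernels, using as weights the
four terms on the right of Eq.~\eqref{eq:budget}. (If a numerator there vanishes, keep only the $a^2$ term,
which is itself of the form $K[f]$.) Add enough of $K[z]$ to bring the total weight to $H+w$.

It remains to rewrite the sum. The choice $g=\frac14\sin4\theta$ gives $(1-2p)cs^2\equiv0$, and hence
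\begin{equation}
c(1-c)\equiv-(1-c)P+\Bigl(c+\frac c{1+c}\Bigr)Q,\qquad cs^2\equiv2cQ .\label{eq:key}
\end{equation}
Apply these to the portions $Hc(1-c)$ and $(h-\gamma)cs^2$. Next, the choices $\lambda=\cos m(\theta-\phi)$
and $g=\sin m(\theta-\phi)$, for $m=1,2$, show that $x$, $(1-c)x$, $c\chi$ and $s^2\chi$ are all $\equiv0$.
Therefore
\[
-b_1c(1-c)x\equiv(1+c)(b_1c-b_0)x,\qquad -c(1-c)\chi\equiv(1+c)\chi=4x^2-1-c .
\]
Adding $\Lambda+l(P+Q)\equiv0$ now gives Eq.~\eqref{eq:R} with $N_0$ in place of $N_2$. The missing term
$(N_2-N_0)Q$ is nonnegative and vanishes when $j=k$.
\end{proof}

\paragraph*{Averaging.}
Put $N_\pm=(N_2\pm N_1)/2$, so that $PN_1+QN_2=\frac12(u_j^2+u_k^2)N_+-u_ju_kN_-$. Let $t_m$ and $n_m^\pm$ be
the coefficients of $\cos m(\theta_j-\theta_k)$ in $T$ and $N_\pm$. In our kernels $N_\pm$ have degree at
most four and $n_4^+\ge0$. Define
\[
v_m=\av{uz^m},\qquad U_m=\av{u^2z^m},\qquad\text{so that}\quad|U_m|\le U .
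\]
Then $T+PN_1+QN_2$ has average $\sum_m[t_m|\rho_m|^2+n_m^+\re(\bar\rho_mU_m)-n_m^-|v_m|^2]$.

Because $z^2-z^{-2}=2iu$ and $\rho_4$ is real, these moments are linked:
\begin{equation}
\begin{gathered}
\rho_2-\bar\rho_2=2iv_0,\qquad \rho_3-\bar\rho_1=2iv_1,\qquad v_2=iU,\\
v_3-\bar v_1=2iU_1,\qquad v_4-v_0=2iU_2 .
\end{gathered}\label{eq:links}
\end{equation}
Also $\re(\bar\rho_4U_4)=(1-2U)\av{u^2-2u^4}\le U(1-2U)^2$.

For $Z$, write $\rho_1e^{-i\phi}=\xi_1+i\eta_1$ and $\rho_2e^{-2i\phi}=\xi_2+i\eta_2$. The product formula
for cosines gives
\[
\av{x\cos m(\theta_j-\theta_k)}=\tfrac12\re\bigl[(\rho_{m+1}\bar\rho_m+\rho_m\bar\rho_{m-1})e^{-i\phi}\bigr],
\qquad \av{4x^2-1-c}=\xi_2+\xi_1^2-\eta_1^2 .
\]
The diagonal has average $\av{R_{jj}}=\Lambda+lU+2(b_1-b_0)\xi_1+2b_2\xi_2$. So whenever the
kernel~\eqref{eq:R} is admissible and nonnegative, Lemma~\ref{lem:basic} becomes
\begin{multline}
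0\le(t_0-\mu\Lambda)+(n_0^+-\mu l)U-n_2^-U^2+n_4^+U(1-2U)^2\\
+\sum_{m=1}^3\bigl[t_m|\rho_m|^2+n_m^+\re(\bar\rho_mU_m)\bigr]-\sum_{m=0,1,3,4}n_m^-|v_m|^2+\mathcal Z,
\label{eq:master}
\end{multline}
where
\begin{multline*}
\mathcal Z=-(0.066\,b_0+0.434\,b_1)\xi_1+b_2(\xi_1^2-\eta_1^2-0.434\,\xi_2)\\
+\tfrac14(3b_1-2b_0)(\xi_1\xi_2+\eta_1\eta_2)+\tfrac14b_1\re(\rho_3\bar\rho_2e^{-i\phi}).
\end{multline*}

\paragraph*{Two first examples.}
The first two kernels bound the low order parameters. They are simple versions of tests used by
Huang~\cite{Huang}, and the half-circle step is the one in Ref.~\onlinecite{LZ}. Parameters not mentioned
are zero, as is $N_2$.

\begin{lemma}\label{lem:order}
A nonsynchronous linearly stable state has $r<0.075$ and $|\rho_2|<0.152$.
\end{lemma}

\begin{proof}
Equilibrium gives $n^{-1}\sum_kA_{jk}z_k=C_jz_j$ with $C_j$ real, and moving oscillator $j$ alone shows that
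$C_j\ge0$. By the degree bound, $|\rho_1-C_jz_j|\le0.283$. If $r>0.283$, all phases therefore lie in one open
half circle. An oscillator of largest phase is then in equilibrium only if all its neighbors share that
phase, so the connected graph is synchronized. Hence $r\le0.283$.

Take $\Lambda=b_0=b_1=2$ and $w=\gamma=h=1$. Then $R=(1+c)[2-c^2-2(1-c)x]$. This is nonnegative, since
\[
(2-c^2)^2-2(1-c)^2(1+c)=c^4+2(1-c)(1+c)^2\ge0 .
\]
Choose $\phi$ with $\xi_1=r$. Equation~\eqref{eq:master} gives
\[
0\le0.066-r+\tfrac54r^2-\tfrac12|\rho_2|^2-\tfrac14|\rho_3|^2+\tfrac12|\rho_2|(r+|\rho_3|)
\le0.066-r+\tfrac32r^2 .
\]
The right side is negative on $[0.075,0.283]$.

Now take $\Lambda=2$ and $w=b_2=1$, so that $R=s^2+4x^2\ge0$. Choosing $\phi$ with $\xi_2=|\rho_2|$ gives
$0.434|\rho_2|+\frac12|\rho_2|^2\le0.066+2r^2<0.07725$. Thus $|\rho_2|<0.152$.
\end{proof}

%==========================================================================================
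\section{How the regimes fit together}\label{sec:plan}

We split the range of $U$ as
\[
[0,\tfrac12]=[0.095,\tfrac12]\ \cup\ (0,0.095]\ \cup\ \{0\}
\]
and treat the three pieces in this order. A single kernel disposes of $U\ge3/8$. The remaining four are
listed in Table~\ref{tab:kernels}, and they work in pairs. Kernel I bounds $r$ from above, and kernel II
shows that stability needs a larger $r$ when $0.095\le U\le3/8$. Near the square states, kernel III bounds
a combination of $\rho_1$ and $\rho_2$ from below, and kernel IV bounds it from above.

\begin{table}[t]
\caption{The four main kernels. Top: parameters, with $H+w$ and an upper bound for the right side of
Eq.~\eqref{eq:budget}. Middle: the resulting $N_1$ and the chosen $N_2$. Bottom: cosine coefficients.}
\label{tab:kernels}
\small
\begin{ruledtabular}
\begin{tabular}{lccccccccccccccc}
 &$\Lambda$&$w$&$\gamma$&$l$&$H$&$a_3$&$e_3$&$a_5$&$e_5$&$b_0$&$b_1$&$b_2$&$h$&$H+w$&bound\\
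\hline
I  &20   &10&20&40 &20 &0 &0&0 &0&16&27&1&3.25&30&29.1\\
II &8.3  &4 &40&228&92 &32&4&16&2&0 &0 &0&0&96&96\\
III&0    &0 &0 &86 &48 &8 &1&16&2&0 &0 &0&0&48&48\\
IV &14.05&7 &0 &166&104&8 &1&36&6&27&34&6&4.15&111&110.9\\
\end{tabular}
\end{ruledtabular}
\medskip
\begin{ruledtabular}
\begin{tabular}{lll}
 &$N_1$&$N_2$\\
\hline
I  &$20+20c$&$40.2+8.3c-19.2c^2+7.2c^3$\\
II &$88+114c+34c^2-8c^4$&$228.23+129.91c-52.8c^2+33.12c^3+8c^4$\\
III&$14+43c+37c^2-8c^4$&$86.2+94c-7.2c^2+15c^4$\\
IV &$18+83c+89c^2-24c^4$&$166.1+199c-14.8c^2+38c^4$\\
\end{tabular}
\end{ruledtabular}
\medskip
\begin{ruledtabular}
\begin{tabular}{llll}
 &$t_0,\dots,t_3$&$n_0^+,\dots,n_4^+$&$n_0^-,\dots,n_4^-$\\
\hline
I  &$15,\,15,\,-5,\,-5$&$25.3,\,16.85,\,-4.8,\,0.9,\,0$&$5.3,\,-3.15,\,-4.8,\,0.9,\,0$\\
II &$6.3,\,14,\,-2,\,-10$&$153.415,\,134.375,\,-4.7,\,4.14,\,0$&$51.415,\,20.375,\,-17.7,\,4.14,\,1$\\
III&$0,\,0,\,0,\,0$&$58.8625,\,68.5,\,9.2,\,0,\,0.4375$&$29.3625,\,25.5,\,-5.3,\,0,\,1.4375$\\
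IV &$10.55,\,7,\,-3.5,\,0$&$113.225,\,141,\,22.05,\,0,\,0.875$&$59.725,\,58,\,-10.45,\,0,\,3.875$\\
\end{tabular}
\end{ruledtabular}
\end{table}

\begin{lemma}\label{lem:table}
Kernels I--IV are admissible and nonnegative for every $\phi$, so each satisfies Eq.~\eqref{eq:master}.
\end{lemma}

Condition~\eqref{eq:budget} is displayed in the table. The inequalities $N_2\ge N_0$ and $R\ge0$ are proved in
Appendix~\ref{app:checks}.

%==========================================================================================
\section{Far from the square states}\label{sec:far}

\begin{theorem}[Far region]\label{thm:far}
If $(\delta+1)/n\ge0.717$, no linearly stable state has $U\ge0.095$.
\end{theorem}

Suppose there is one. It is not synchronized, so Lemma~\ref{lem:order} applies.

\paragraph*{Step 1: $U<3/8$.}
The kernel
\[
R=8.2+8c(1-c)+c^2(1-c)^3
\]
is a sum of the three basic admissible kinds. It is plainly positive for $c\ge0$. For $c\le0$ write it as
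$0.2-4y+y^2(12-12c+5c^2-c^3)$ with $y=1+c$. If $y\ge0.4$, this exceeds $12y^2-4y>0$. If $y\le0.4$, it is at
least $0.2-4y+20y^2=0.2(1-10y)^2$. So Lemma~\ref{lem:basic} gives
\[
5.8794\le5.825+\tfrac{41}8r^2-2|\rho_2|^2-\tfrac{17}{16}|\rho_3|^2+\tfrac38\rho_4^2-\tfrac1{16}|\rho_5|^2 .
\]
Since $r<0.075$, we get $\rho_4>1/4$, that is, $U<3/8$.

\paragraph*{Step 2: eliminating the third harmonic.}
In kernels I and II we have $n_3^+=n_3^-$; call this number $\nu$. Let $\mathcal O$ be the sum of the terms
with $m=1,3$ in Eq.~\eqref{eq:master} and the last term of $\mathcal Z$. By Eq.~\eqref{eq:links},
\[
|v_1|=\tfrac12|\bar\rho_3-\rho_1|,\qquad|v_3|=\tfrac12|\bar\rho_3-\rho_1+4U_1| .
\]
With $\kappa=(n_1^-+\nu)/4$ and $E=\nu U+b_1|\rho_2|/4$, it follows that
\begin{multline*}
\mathcal O\le(t_1-\kappa)r^2+(n_1^++2\nu)\re(\bar\rho_1U_1)-4\nu|U_1|^2\\
-(\kappa-t_3)|\rho_3|^2+\bigl(2|\kappa\rho_1-\nu U_1|+E\bigr)|\rho_3| .
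\end{multline*}
For $0<\epsilon<\kappa-t_3$, the second line is at most
$|\kappa\rho_1-\nu U_1|^2/(\kappa-t_3-\epsilon)+E^2/(4\epsilon)$. Kernel I has $\kappa=-0.5625$, and we take
$\epsilon=3.6$. Kernel II has $\kappa=6.12875$, and we take $\epsilon=9$. Expanding the squares,
\begin{align}
\mathcal O_{\rm I}&\le15.95r^2+19.86r|U_1|-2.63|U_1|^2+\frac{E^2}{14.4}
\le53.5r^2+\frac{(0.9U+6.75|\rho_2|)^2}{14.4},\label{eq:OI}\\
\mathcal O_{\rm II}&\le13.15r^2+135.6r|U_1|-14.15|U_1|^2+0.48U^2 .\label{eq:OII}
\end{align}

\paragraph*{Step 3: kernel I gives $r<0.042$.}
Suppose $r\ge0.042$, and choose $\phi$ with $\xi_1=r$. Then $12.25r>0.434$, and
Eqs.~\eqref{eq:master} and~\eqref{eq:OI} give
\[
0\le0.66-3.38U+4.857U^2-12.774r+54.5r^2+(5.644U+12.25r-0.434)|\rho_2|-1.835|\rho_2|^2 .
\]
The coefficient of $|\rho_2|$ exceeds $0.6$, so the right side increases with $|\rho_2|$ up to $0.152$.
Substituting that value,
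\[
0\le(0.552-2.522U+4.857U^2)+(-10.912r+54.5r^2).
\]
Both brackets are convex, so we check endpoints. The first is below $0.357$ for $0.095\le U\le3/8$. The
second is below $-0.362$ for $0.042\le r\le0.075$. This is a contradiction.

\paragraph*{Step 4: kernel II rules out $r<0.042$.}
By Eq.~\eqref{eq:links}, $2|U_2|\le|v_0|+|v_4|$. So the terms of Eq.~\eqref{eq:master} in $\rho_2$, $v_0$ and
$v_4$ total at most
\[
-2|\rho_2|^2+2.35|\rho_2|(|v_0|+|v_4|)-51|v_0|^2-|v_4|^2\le0 .
\]
Dropping them and using Eq.~\eqref{eq:OII} with $r<0.042$ leaves
\[
0\le0.3722-10.06U+18.18U^2+\bigl(5.7|U_1|-14.15|U_1|^2\bigr).
\]
The bracket increases for $|U_1|\le0.2$. If $0.095\le U\le0.2$, the right side is therefore at most
$0.3722-4.36U+4.03U^2$, which is negative at both ends of that interval. The bracket never exceeds
$0.575$. If $0.2\le U\le3/8$, the right side is therefore at most $0.95-10.06U+18.18U^2$, again negative at
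both ends. This proves Theorem~\ref{thm:far}.\hfill$\square$

%==========================================================================================
\section{Near the square states}\label{sec:near}

\begin{theorem}[Near region]\label{thm:near}
If $(\delta+1)/n\ge0.717$, no linearly stable state has $0<U\le0.095$.
\end{theorem}

Suppose there is one. With $\beta=9.2/68.5$, we measure how lopsided it is by
\[
S=\max_\phi\,\re\bigl(\rho_1e^{-i\phi}+\beta\rho_2e^{-2i\phi}\bigr).
\]
Lemma~\ref{lem:order} gives $S\le0.0955$. Evaluating the same expression at $\phi=\theta_j$ and averaging with
weights $u_j^2$ gives
\begin{equation}
\re(\bar\rho_1U_1+\beta\bar\rho_2U_2)\le US .\label{eq:US}
\end{equation}
From now on $\phi$ is a maximizing direction. Thus $S=\xi_1+\beta\xi_2$ and, by differentiation,
$\eta_1=-2\beta\eta_2$.

\paragraph*{Step 1: the state must be lopsided.}
Kernel III has no constant term. In Eq.~\eqref{eq:master}, drop the terms $-n_m^-|v_m|^2$ and use
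Eq.~\eqref{eq:US}:
\[
0\le U\,(68.5S-2.362+3.55U+1.75U^2).
\]
We may divide by $U$, however small it is. Since $U\le0.095$, the result implies
\begin{equation}
0.0344-0.054U\le S\le0.0955 .\label{eq:range}
\end{equation}

\paragraph*{Step 2: kernel IV in terms of $S$.}
Now apply Eq.~\eqref{eq:master} to kernel IV. By Eq.~\eqref{eq:links},
$\rho_3\bar\rho_2=\bar\rho_1\rho_2-2iv_0\bar\rho_1+2iv_1\bar\rho_2$, so
\[
\mathcal Z\le-16.538\xi_1-2.604\xi_2+6(\xi_1^2-\eta_1^2)+20.5(\xi_1\xi_2+\eta_1\eta_2)
+17r|v_0|+17|\rho_2||v_1| .
\]
Since $0<22.05-141\beta<3.12$, Eq.~\eqref{eq:US} also gives
\[
141\re(\bar\rho_1U_1)+22.05\re(\bar\rho_2U_2)\le141US+1.56|\rho_2|(|v_0|+|v_4|).
\]
The negative squares in Eq.~\eqref{eq:master} absorb the terms in $v_m$. Splitting $59=49+10$,
\[
17r|v_0|+17|\rho_2||v_1|+1.56|\rho_2|(|v_0|+|v_4|)-59|v_0|^2-58|v_1|^2-3.875|v_4|^2\le1.5r^2+1.5|\rho_2|^2 .
\]
The terms in $\eta_1$ and $\eta_2$ now add up to $2.5\eta_1^2+20.5\eta_1\eta_2-2\eta_2^2$. This is at most zero
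because $\eta_1=-2\beta\eta_2$. What remains is
\[
0\le0.47615-16.538\xi_1-2.604\xi_2+14.5\xi_1^2+20.5\xi_1\xi_2-2\xi_2^2+U(141S-4.922+7.3U).
\]
Substitute $\xi_1=S-\beta\xi_2$. The terms containing $\xi_2$ are
\[
\bigl[(20.5-29\beta)S-(2.604-16.538\beta)\bigr]\xi_2-(2+20.5\beta-14.5\beta^2)\,\xi_2^2 .
\]
In the range~\eqref{eq:range} the square bracket lies between $0$ and $16.61(S-0.023)$, and the coefficient
of $-\xi_2^2$ exceeds $4.49$. So these terms total at most $15.4(S-0.023)^2$, and
\begin{equation}
0\le0.4844-17.246S+29.9S^2+U(141S-4.922+7.3U).\label{eq:final}
\end{equation}

\paragraph*{Step 3: the two demands conflict.}
The right side of Eq.~\eqref{eq:final} is convex in $S$, so it is enough to evaluate it at the two ends of
the range~\eqref{eq:range}. At the lower end it is at most $-0.0734+0.749U$. At the upper end it is at most
$-0.889+9.24U$. Both are negative for $U\le0.095$. This proves Theorem~\ref{thm:near}.\hfill$\square$

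%==========================================================================================
\section{On the square states}\label{sec:square}

A square state can be linearly stable without being synchronized, so this last case needs a true local
minimum. The lemma and its proof are those of Lepsveridze and Zhang, in the form given in
Ref.~\onlinecite{OK717}.

\begin{lemma}[Ref.~\onlinecite{LZ}]\label{lem:square}
On a connected graph, a square state that is a local minimum of $V$ is synchronized.
\end{lemma}

\begin{proof}
The test $f=z$ in Eq.~\eqref{eq:stab} gives $\av{Ac(1-c)}\ge0$. Links between opposite corners contribute
$-2$ and all other links contribute $0$, so opposite corners are unlinked. Summing the equilibrium
equations over each corner shows that the four sides of the square carry the same number $M$ of links.
Advance the oscillators at one corner by $t$, and move those at the next corner back by $t$. The energy
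changes by
\[
M(2\sin t-\sin2t)=2M\sin t\,(1-\cos t),
\]
which is negative for small $t<0$ unless $M=0$. So no link joins two corners, and only one corner is
occupied.
\end{proof}

%==========================================================================================
\section{Proof of the main result}\label{sec:proof}

Let $(\delta+1)/n\ge0.717$, and let $\theta$ be a local minimum of $V$. It is linearly stable, so
Theorems~\ref{thm:far} and~\ref{thm:near} give $U=0$. Thus $\theta$ is a square state. The graph is connected,
so Lemma~\ref{lem:square} shows that $\theta$ is synchronized.\hfill$\square$

%==========================================================================================
\section{Discussion}\label{sec:discussion}

\paragraph*{Where the saving comes from.}
In Ref.~\onlinecite{OK717} the near argument reaches only $D_4=1-|\rho_4|^2=4.9\times10^{-6}$, and
certificates must cover everything beyond. Equation~\eqref{eq:key} holds exactly at all phases, and our near
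argument reaches $U=0.095$, which is $D_4=0.3439$. We also never estimate the masses at the four corners.
The information they would supply is carried by $\rho_1$ and $\rho_2$, and the term $Z$ controls those
directly.

\paragraph*{What is not proved.}
The margins are small at $U=0.095$, where the two regions meet, so these kernels will not go much below
$0.717$. We know of no proof by hand of the sharp threshold. We have also treated only local minima. For
convergence to sync from almost every initial condition, see Refs.~\onlinecite{OKdyn,Huang,OKsharp}.

\appendix
%==========================================================================================
\section{Proof of Lemma~\ref{lem:table}}\label{app:checks}

\subsection{The inequality $N_2\ge N_0$}

For kernels I--IV, the polynomial $N_0-Hc/(1+c)$ is, in turn,
\[
40-13.5c,\quad 228+34c+30c^2+8c^4,\quad 86+43c+27c^2+8c^4,\quad 166+91.3c+55c^2+24c^4 .
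\]
Hence $(1+c)(N_2-N_0)$ equals
\begin{align*}
\text{I:}&\quad0.2\,(1+5c-6c^2)^2,&
\text{III:}&\quad(1-c)(0.2+3.4c+20.2c^2-14c^3-7c^4),\\
\text{II:}&\quad0.23\,(1+9c-12c^2)^2,&
\text{IV:}&\quad(1-c)(0.1+3.9c+41.8c^2-28c^3-14c^4).
\end{align*}
The quartic factors in III and IV are positive. For $c\ge0$, the terms in $c$ and $c^2$ outweigh the last
two. For $c\le0$, the last two have a nonnegative sum, and the first three form a quadratic with negative
discriminant.

\subsection{The inequality $R\ge0$}

Put $R_1=T+c^2N_1$ and $R_2=T+(1-c^2)N_2$. Then $R=pR_1+(1-p)R_2+Z$, so it suffices to show that
$R_1\ge-Z$ and $R_2\ge-Z$. Throughout, $y=1+c\in[0,2]$.

\paragraph*{Kernel I.}
Write $x=\tau\cos\psi$ with $\tau=\sqrt{y/2}$. Then $Z=y(\cos2\psi-\alpha\cos\psi)$, where
$\alpha=(16-27c)\tau=43\tau-54\tau^3$. Minimizing the quadratic in $\cos\psi$ gives two bounds,
\[
-Z\le y\,(1+\alpha^2/8),\qquad -Z\le y\max(3,|\alpha|-1).
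\]

We have $R_1=y(10+20\tau^2)$, so by the second bound we need $11+20\tau^2\ge|\alpha|$. The inequality
$11+20\tau^2+43\tau\ge54\tau^3$ is clear for $\tau\le1$. The other sign follows from
$54\tau^3-27\tau\ge-7.4$ and $20\tau^2-16\tau\ge-3.2$.

Next, $R_2=yW$ with
\begin{align*}
W&=10+(1-c)(50.2+28.3c-19.2c^2+7.2c^3)\\
&=1+y(181.1-169.9y+55.2y^2-7.2y^3).
\end{align*}
For $c\ge0$ we have $W\ge10+50(1-c)$ and $|\alpha|\le11+27(1-c)$, so the second bound applies. For $c\le0$
we use the first. Here $\alpha^2/8=y(43-27y)^2/16\le y(116-145y+46y^2)$, so
$W-1-\alpha^2/8\ge y(65-25y)\ge0$.

\paragraph*{Kernel II.}
Here $Z=0$, and
\[
R_1=0.05+(2c+1)^2\bigl[0.25+y(8+3c+4c^2-2c^3)\bigr]>0 .
\]
For $c\ge0$, both $T$ and $N_2$ are positive, and so is $R_2$. For $c\le0$,
\begin{align*}
R_2&=0.3+y(-27.2+701.34y-551.19y^2+106.4y^3+14.88y^4-8y^5)\\
&\ge0.3+y(-27.2+701y-552y^2).
\end{align*}
The last bracket is positive on $[0.1,1]$. For $y\le0.1$ we get $R_2\ge0.3-27.2y+645y^2$, which has negative
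discriminant.

\paragraph*{Kernel III.}
Here $T=Z=0$, and
\begin{align*}
N_1&=y\bigl[(c+0.815)^2(21.04-8c)+0.024706+0.0186c\bigr]\ge0,\\
N_2&=y\,(86.2+7.8c-15c^2+15c^3)\ge0 .
\end{align*}

\paragraph*{Kernel IV.}
Completing the square in $x$ gives $-Z\le\Omega$, where $\Omega=6y+y^2(27-34c)^2/96$. We have
\[
R_1-\Omega=0.05+\frac y{96}\Bigl[(2c+1)^2(35+263c+1152c^2-576c^3)+4(4c+1)^2\Bigr].
\]
The cubic factor is at least $35+263c+576c^2$, which has negative discriminant.

For $R_2$, first let $c\ge0$. Then $N_2>0$, and
\[
T-\Omega=0.05+\frac y{96}(39+435c+680c^2-1156c^3)\ge0.05-\frac4{96}>0 .
\]
Now let $c\le0$, so that $y\le1$. Then $T-\Omega\ge0.05+y(15-45.8y)$, and
\[
N_2=-9.7+76.6y+y^2\bigl[61.2+38(2-y)^2\bigr]\ge-9.7+76.6y(1+y).
\]
Since $(2-y)(1+y)\ge2$, this gives $(1-c)N_2\ge-19.4+162.9y$. Therefore
$R_2-\Omega\ge0.05-4.4y+117y^2$, which again has negative discriminant.\hfill$\square$

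\end{document}
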